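\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\VCdim}{\operatorname{VCdim}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\di}{\,\mathrm{d}}

\title{The VC dimension of expanded balls via sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\emph{Ivanov, Jung,} and \emph{Nasz\'odi} (2026) proved that unit balls with a margin $\delta$ in $L_p(\mu)$, $1\le p<\infty$, form a partial concept class of VC dimension $O(\delta^{-\max\{2,p\}})$, whatever the dimension of the space. We give a short, self-contained proof of their theorem. The constants are smaller, and they stay bounded when the points and the centers range over the whole space.

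The proof \emph{sorts} the centers that shatter a set along the edges of the discrete cube, separately at each point of the measure space. Bessel's inequality, H\"older's inequality and a derivative estimate in one real variable then give the result. Neither an embedding theorem nor Rademacher type is needed.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection*{Partial concept classes and their VC dimension}
In the terminology of Alon, Hanneke, Holzman and Moran~\cite{AHHM}, a \emph{partial concept class} (PCC) is a family of functions from a ground set to $\{1,\ast,0\}$. We call these three values \emph{black}, \emph{grey} and \emph{white}. The class \emph{shatters} a finite set if every black-and-white coloring of that set is the restriction of a member of the class. Its \emph{VC dimension} is the supremum of the sizes of the sets it shatters.

\subsection*{Expanded balls}
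Let $X$ be a real normed space and let $\delta,\rho,R>0$. The PCC of \emph{expanded balls} $\BB_{\delta,\rho,R}(X)$ lives on the points $x$ with $\norm{x}\le\rho$. It has one concept for each center $c$ with $\norm{c}\le R$. This concept colors $x$ black if $\norm{x-c}\le1$, white if $\norm{x-c}>1+\delta$, and grey otherwise.

\subsection*{Prior work on balls}
In a general metric space, balls with a margin $\delta<2$ can have infinite VC dimension, as Ashlagi, Livni, Moran and Waknine~\cite{ALMW} observe. Bourneuf, Charbit and Thomass\'e~\cite{BCT} obtained dimension-free bounds in Euclidean space and in the Hamming cube. The main theorem of Ivanov, Jung and Nasz\'odi~\cite{IJN} covers every $L_p$ space with $p<\infty$:
\begin{equation}\label{eq:ijn}
\VCdim\bigl(\BB_{\delta,\rho,R}(L_p(\mu))\bigr)\le
\begin{cases}
100\,(R+\rho)^2/\delta^{2}+2, & 1\le p\le2,\\[3pt]
2\bigl(25\sqrt p\,(R+\rho)^p/\delta\bigr)^p+2, & p>2.
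\end{cases}
\end{equation}
They also show that both exponents of $\delta$ are optimal.

Their proof, the only one we know of, writes a power of the distance as a bilinear pairing in an auxiliary Banach space. For $p\le2$, the pairing comes from Schoenberg's embedding theorem. For $p>2$, they construct a ``Taylor--Schoenberg lift'' into a weighted direct sum of $2\lfloor p/2\rfloor+3$ spaces. They bound the lift by a beta integral, and the Rademacher type of the sum by interpolation.

\subsection*{Our results}
We give an elementary proof of the following statement, which implies \eqref{eq:ijn} for all values of the parameters.

\begin{thm}[VC upper bound for expanded balls in $L_p$ spaces]\label{thm:main}
Let $\mu$ be any measure, let $\delta,\rho,R>0$, and put $r=\min\{R+\rho,3\}$. If $1\le p\le2$, then
\[
\VCdim\bigl(\BB_{\delta,\rho,R}(L_p(\mu))\bigr)\le\frac{32\,r^2}{\delta^2}+1.
\]
If $2<p<\infty$, then
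\[
\VCdim\bigl(\BB_{\delta,\rho,R}(L_p(\mu))\bigr)\le2\Bigl(\frac{6\,r^p}{\delta}\Bigr)^p+1.
\]
\end{thm}

\subsection*{Ideas and techniques}
As in~\cite{IJN}, we split a shattered set into $n$ pairs and work with $p$-th powers of distances. Choosing a black point and a white point in each pair gives centers $c_\eps$ indexed by $\eps\in\{-1,1\}^n$. The new step is to modify these centers. At each point $\omega$ of the measure space, we rearrange the $2^n$ numbers $c_\eps(\omega)$ so that they are monotone in every $\eps_i$. Since $|\cdot|^p$ is convex, this can be done without lowering the average margin of any pair. But a monotone function on the cube has a variable on which it depends only weakly, and the corresponding pair cannot have a large margin.

The ingredients are classical. Swapping values along edges is the shifting operation used, for instance, in monotonicity testing~\cite{GGLRS}. Our use of it is modeled on the contraction principle for Rademacher averages~\cite[Theorem~4.12]{LT}. Inequality \eqref{eq:bessel} below is the standard bound on the influences of a monotone function; see~\cite[Chapter~2]{OD}. We pass from $L_p$ to $L_2$ by the Mazur map~\cite{Mazur}, as Matou\v{s}ek~\cite{Mat} did for Poincar\'e inequalities. Everything we need from these sources is proved below.

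\subsection*{Structure of the paper}
Section~\ref{sec:prelim} contains the sorting lemma. Section~\ref{sec:master} applies it to a shattered set, for all $p$ at once. Sections~\ref{sec:small} and~\ref{sec:large} finish the two cases of Theorem~\ref{thm:main}, each by one scalar inequality.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Combinatorial basics: sorting on the cube}
Let $Q=\{-1,1\}^n$, and let $\EE$ denote the average over $\eps\in Q$. We write $\eps^i$ for $\eps$ with its $i$-th sign reversed. Every $U\colon Q\to\R$ satisfies
\begin{equation}\label{eq:edge}
2\,\EE\bigl[\eps_iU(\eps)\bigr]=\EE\bigl[\eps_i\bigl(U(\eps)-U(\eps^i)\bigr)\bigr].
\end{equation}
The function $U$ is \emph{unate} if, for each $i$, the quantity $\eps_i(U(\eps)-U(\eps^i))$ is nonnegative on all of $Q$ or nonpositive on all of $Q$. The functions $\eps_1,\dots,\eps_n$ are orthonormal, so for unate $U$, identity \eqref{eq:edge} and Bessel's inequality give
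\begin{equation}\label{eq:bessel}
\sum_{i=1}^n\bigl(\EE|U(\eps)-U(\eps^i)|\bigr)^2
=4\sum_{i=1}^n\bigl(\EE[\eps_iU]\bigr)^2\le4\,\EE[U^2].
\end{equation}

\begin{lem}[Sorting]\label{lem:sort}
Let $h_1,\dots,h_n\colon\R\to\R$ be monotone. The values of any $U\colon Q\to\R$ can be permuted to give a unate function $U^*$ such that
\[
\EE\bigl[\eps_ih_i(U^*)\bigr]\ge\EE\bigl[\eps_ih_i(U)\bigr]\quad\text{for every } i.
\]
\end{lem}

\begin{proof}
Choose signs $\sigma_i$ so that each $\sigma_ih_i$ is nondecreasing. As long as there are $i$ and $\eps$ with $\sigma_i\eps_i(U(\eps)-U(\eps^i))<0$, swap the values $U(\eps)$ and $U(\eps^i)$.

Such a swap strictly increases $\sigma_i\EE[\eps_iU]$ and does not decrease $\EE[\eps_ih_i(U)]$. For $j\ne i$, it changes neither $\EE[\eps_jU]$ nor $\EE[\eps_jh_j(U)]$, because $\eps$ and $\eps^i$ have the same $j$-th coordinate. Thus $\sum_j\sigma_j\EE[\eps_jU]$ strictly increases at every step. There are finitely many permutations, so the process stops, and the final function is unate.
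\end{proof}

\subsection{Analytic notation}
Fix $1\le p<\infty$ and a measure space $(\Omega,\mu)$. Let $\nu$ be the product of the uniform probability measure on $Q$ with $\mu$, so that $\int f\di\nu=\int_\Omega\EE f\di\mu$. For $a,t\in\R$, put
\[
S(a)=\sgn(a)|a|^{p/2},\qquad g_t(a)=|a-t|^p-|a|^p.
\]
The Mazur map $S$ is increasing, $S(a)^2=|a|^p$, and $S'(a)=\frac p2|a|^{p/2-1}$ for $a\neq0$. Both $S$ and $g_t$ are absolutely continuous on bounded intervals. We apply them to functions pointwise.

\section{VC dimension of expanded balls and sorting}\label{sec:master}

A subset of a shattered set is shattered. Hence, to prove that the VC dimension is at most $2N+1$, it is enough to show that $n\le N$ whenever $2n$ points are shattered. The next theorem extracts all that we need from such a set.

\begin{thm}[Shattering $\Rightarrow$ close centers with a large margin]\label{thm:master}
Suppose that $\BB_{\delta,\rho,R}(L_p(\mu))$ shatters $2n$ points, where $n\ge1$. Then there are $z,u,v\in L_p(\nu)$ with $\norm{z}_p\le\rho$ and $\norm{u}_p,\norm{v}_p\le R$ such that
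\begin{align}
\int|g_z(u)-g_z(v)|\di\nu&\ge p\delta,\label{eq:far}\\
\int|z|^{p/2}\,|S(u)-S(v)|\di\nu&\le\frac{2(\rho R)^{p/2}}{\sqrt n}.\label{eq:near}
\end{align}
Under the same hypothesis, the conclusion also holds with $(1,2)$ in place of $(\rho,R)$.
\end{thm}

\begin{proof}
Call the points $x_1,y_1,\dots,x_n,y_n$. For each $\eps\in Q$, choose a center $c_\eps$ that makes $x_i$ white and $y_i$ black when $\eps_i=1$, and the reverse when $\eps_i=-1$. Then, for all $i$ and $\eps$,
\begin{equation}\label{eq:margin}
\eps_i\bigl(\norm{c_\eps-x_i}_p^p-\norm{c_\eps-y_i}_p^p\bigr)\ge(1+\delta)^p-1\ge p\delta.
\end{equation}

\emph{Sorting the centers.} For $\omega\in\Omega$, the function
\[
h_{i,\omega}(a)=|a-x_i(\omega)|^p-|a-y_i(\omega)|^p=g_{x_i(\omega)}(a)-g_{y_i(\omega)}(a)
\]
is a difference of two translates of a convex function, so it is monotone in $a$. Apply Lemma~\ref{lem:sort} with these functions to $\eps\mapsto c_\eps(\omega)$, and call the result $\eps\mapsto b_\eps(\omega)$. To make each $b_\eps$ measurable, list the permutations of $Q$ and use at $\omega$ the first one that satisfies the conclusion of the lemma.

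Since the values were only permuted, $\EE\norm{b_\eps}_p^p=\EE\norm{c_\eps}_p^p\le R^p$. By \eqref{eq:edge}, the lemma and \eqref{eq:margin}, every $i$ satisfies
\begin{equation}\label{eq:sorted}
\begin{split}
\int_\Omega\EE\bigl|h_{i,\omega}(b_\eps)-h_{i,\omega}(b_{\eps^i})\bigr|\di\mu
&\ge2\int_\Omega\EE\bigl[\eps_ih_{i,\omega}(b_\eps)\bigr]\di\mu\\
&\ge2\int_\Omega\EE\bigl[\eps_ih_{i,\omega}(c_\eps)\bigr]\di\mu\ge2p\delta.
\end{split}
\end{equation}

\emph{Choosing a pair.} The function $\eps\mapsto S(b_\eps(\omega))$ is unate, because $S$ is increasing. Integrating \eqref{eq:bessel} over $\Omega$ gives
\[
\sum_{i=1}^n\int_\Omega\bigl(\EE|S(b_\eps)-S(b_{\eps^i})|\bigr)^2\di\mu\le4\,\EE\norm{b_\eps}_p^p\le4R^p.
\]
Fix an $i$ whose summand is at most $4R^p/n$, and put $u(\eps,\omega)=b_\eps(\omega)$ and $v(\eps,\omega)=b_{\eps^i}(\omega)$. Both have norm at most $R$. By \eqref{eq:sorted} and the triangle inequality, \eqref{eq:far} holds for $z=x_i$ or for $z=y_i$. This $z$ does not depend on $\eps$, so the Cauchy--Schwarz inequality on $\Omega$ gives
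\[
\int_\Omega|z|^{p/2}\,\EE|S(u)-S(v)|\di\mu\le\rho^{p/2}\Bigl(\frac{4R^p}{n}\Bigr)^{1/2},
\]
which is \eqref{eq:near}.

\emph{The last assertion.} We used only \eqref{eq:margin} and the bounds $\norm{x_i}_p,\norm{y_i}_p\le\rho$ and $\norm{c_\eps}_p\le R$. Move the origin to a center that makes all $2n$ points black. This preserves \eqref{eq:margin}. The points now have norm at most $1$, and each $c_\eps$ has norm at most $2$, being within distance $1$ of $x_1$ or $y_1$.
\end{proof}

\begin{rem}[The Euclidean case as a model]
For $p=2$, the integrand in \eqref{eq:far} is exactly twice the one in \eqref{eq:near}, and we get $n\le4(\rho R/\delta)^2$ at once. For other $p$, it remains only to compare the two integrands.
\end{rem}

\section{\texorpdfstring{$L_p$ spaces with $p\in[1,2]$}{Lp spaces with p in [1,2]}}\label{sec:small}

In this range, the first integrand is at most four times the second.

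\begin{lem}[Scalar inequality for $p\le2$]\label{lem:small}
If $1\le p\le2$ and $t,a,b\in\R$, then
\[
|g_t(a)-g_t(b)|\le4\,|t|^{p/2}\,|S(a)-S(b)|.
\]
\end{lem}

\begin{proof}
For $w\notin\{0,t\}$, put $s=t/w$. Then
\[
|g_t'(w)|=p|w|^{p-1}\,\bigl|\sgn(1-s)|1-s|^{p-1}-1\bigr|.
\]
If $|s|\le1$, then $(1-s)^{p-1}$ lies between $1$ and $1-s$, so the last factor is at most $|s|\le|s|^{p/2}$. If $s>1$, the factor is $(s-1)^{p-1}+1$, and if $s<-1$, it is $(1+|s|)^{p-1}-1$. Both of these are at most $2|s|^{p-1}\le2|s|^{p/2}$. In all cases,
\[
|g_t'(w)|\le2p\,|t|^{p/2}|w|^{p/2-1}=4\,|t|^{p/2}S'(w).
\]
Now integrate between $a$ and $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $1\le p\le2$]
Suppose that $2n$ points are shattered, and put $m=\min\{\rho R,2\}\le r^2/4$. Both versions of Theorem~\ref{thm:master}, together with Lemma~\ref{lem:small}, give $p\delta\le8m^{p/2}/\sqrt n$. Since $m^{p-1}\le2^{p-1}\le p$, we obtain
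\[
n\le\frac{64\,m^p}{p^2\delta^2}\le\frac{64\,m}{\delta^2}\le\frac{16\,r^2}{\delta^2}.\qedhere
\]
\end{proof}

\section{\texorpdfstring{$L_p$ spaces with $p>2$}{Lp spaces with p > 2}}\label{sec:large}

Now the second integrand enters with the power $2/p$. This turns $n^{-1/2}$ into $n^{-1/p}$, and accounts for the exponent in the theorem.

\begin{lem}[Scalar inequality for $p>2$]\label{lem:large}
Let $p>2$, $\rho,R>0$ and $t,a,b\in\R$, and put $M=\max\{|t|/\rho,\,|a|/R,\,|b|/R\}$. Then
\[
|g_t(a)-g_t(b)|\le\frac{2p(R+\rho)^{p-1}}{\rho}\,
\Bigl(\frac{|t|^{p/2}\,|S(a)-S(b)|}{2}\Bigr)^{2/p}M^{p-2}.
\]
\end{lem}

\begin{proof}
For $w$ between $a$ and $b$ and $s\in[0,1]$, we have $|w-st|\le(R+s\rho)M$. Therefore
\[
|g_t'(w)|=p(p-1)|t|\int_0^1|w-st|^{p-2}\di s
\le\frac{p(R+\rho)^{p-1}}{\rho}\,|t|\,M^{p-2}.
\]
Integrate this between $a$ and $b$, and use
\[
|S(a)-S(b)|\ge2\Bigl(\frac{|a-b|}{2}\Bigr)^{p/2}.
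\]
The last inequality holds because $S'(w)$ is an increasing function of $|w|$, so its integral over an interval of given length is least when the interval is centered at $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $p>2$]
Suppose that $2n$ points are shattered, and take $z,u,v$ from Theorem~\ref{thm:master}. The function $M=\max\{|z|/\rho,|u|/R,|v|/R\}$ satisfies $\int M^p\di\nu\le3$. Insert Lemma~\ref{lem:large} into \eqref{eq:far}, apply H\"older's inequality with exponents $p/2$ and $p/(p-2)$, and use \eqref{eq:near}:
\[
p\delta\le\frac{2p(R+\rho)^{p-1}}{\rho}\,
\Bigl(\frac{(\rho R)^{p/2}}{\sqrt n}\Bigr)^{2/p}\,3^{1-2/p}
\le\frac{6p\,(R+\rho)^p}{n^{1/p}}.
\]
The same holds with $(1,2)$ in place of $(\rho,R)$. Hence $n\le(6r^p/\delta)^p$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{AHHM}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran,
\emph{A theory of PAC learnability of partial concept classes},
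Proceedings of FOCS 2021.

\bibitem{ALMW}
Y.~Ashlagi, R.~Livni, S.~Moran, and T.~Waknine,
\emph{Margin in abstract spaces},
arXiv:2603.07221, 2026.

\bibitem{BCT}
R.~Bourneuf, P.~Charbit, and S.~Thomass\'e,
\emph{A dense neighborhood lemma: applications of partial concept classes to domination and chromatic number},
Proceedings of FOCS 2025.

\bibitem{GGLRS}
O.~Goldreich, S.~Goldwasser, E.~Lehman, D.~Ron, and A.~Samorodnitsky,
\emph{Testing monotonicity},
Combinatorica \textbf{20} (2000), 301--337.

\bibitem{IJN}
G.~Ivanov, A.~Jung, and M.~Nasz\'odi,
\emph{The VC dimension of partial concept classes via Radon's theorem},
arXiv:2607.10751, 2026.

\bibitem{LT}
M.~Ledoux and M.~Talagrand,
\emph{Probability in Banach Spaces},
Springer, 1991.

\bibitem{Mat}
J.~Matou\v{s}ek,
\emph{On embedding expanders into $\ell_p$ spaces},
Israel J. Math. \textbf{102} (1997), 189--197.

\bibitem{Mazur}
S.~Mazur,
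\emph{Une remarque sur l'hom\'eomorphie des champs fonctionnels},
Studia Math. \textbf{1} (1929), 83--85.

\bibitem{OD}
R.~O'Donnell,
\emph{Analysis of Boolean Functions},
Cambridge University Press, 2014.

\end{thebibliography}

\end{document}
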